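# FIXED POINTS OF LOWER SEMICONTINUOUS MAPPINGS ON ADAPTIVELY DETERMINED SETS AND RELATED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D$ be a nonempty compact convex subset of a Hausdorff locally convex space. Suppose that its points can be identified by a sequence of continuous real measurements, each of which may depend on the exact outcomes of the earlier ones. We prove that every lower semicontinuous self-mapping of $D$ with nonempty closed convex values has a fixed point, although $D$ need not be metrizable and no continuous selection need exist. For the nondecreasing functions $[0,1]^d\to[0,1]$ with pointwise convergence, this conclusion holds if and only if $d=1$. It fails, for a mapping with metrizable values, on a first countable weak* compact convex subset of the dual of an Asplund space. The theorem is applied to generalized quasivariational inequality problems with lower semicontinuous constraints, under joint closedness and diagonal quasiconvexity assumptions.

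*Key words:* lower semicontinuous mappings, fixed points, quasivariational inequality problems, Helly space, Asplund spaces.

*AMS classification:* 47H10, 49J53, 54C60, 46B26.

## 1 Introduction

In what follows, $D$ is a nonempty compact convex subset of a real Hausdorff locally convex space and $K$ is a nonempty set. Let $C$ be a pointed cone in a real topological vector space $Y$, and let $\xi$ be a continuous linear functional that is positive on $C\setminus\{0\}$. Let $P_1,P_2:D\to2^D$ and $Q:D\times D\to2^K$ have nonempty values, and let $F:K\times D\times D\to2^Y$ have nonempty compact values. Hung [8] studies the following problem.

$(A_\xi)$ Find $\bar x\in P_1(\bar x)$ such that
$$\max_{z\in F(y,\bar x,\bar x)}\langle\xi,z\rangle\le\max_{z\in F(y,t,\bar x)}\langle\xi,z\rangle\quad\text{for all }t\in P_2(\bar x),\ y\in Q(t,\bar x).$$

Problem $(B_\xi)$ has minima in place of maxima. Hung proves existence when $P_2$ has open inverse values. As this excludes constraints as simple as $P_2(x)=[0,x]$, Theorem 3.4 of [8] passes to lower semicontinuous $P_2$ on an arbitrary $D$. That step can be valid only if $D$ has the following property (Remark 4.4).

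**(L)** *Every lower semicontinuous $T:D\to2^D$ with nonempty closed convex values has a fixed point.*

Metrizable sets have (L) by the theorem of Wu [14], which rests on Michael's selection theorem [10]. Quasi-equilibria with lower semicontinuous constraints are treated in finite dimensions in [3]. Selections with nonmetrizable range were investigated by Corson and Lindenstrauss [4], and Park [12] surveys open problems in this part of fixed point theory.

A compact space is metrizable exactly when a sequence of continuous real functions, fixed in advance, separates its points. Our main result, Theorem 3.5, shows that for (L) *the sequence need not be fixed in advance*. Each function may be chosen, in an arbitrary way, from the exact values of the preceding ones. This covers the Helly space of nondecreasing functions on $[0,1]$, which serve as monotone strategies in games with incomplete information [1]. On that space the selection theorem is false (Remark 3.7).

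Theorem 5.1 shows that two successive sequences of measurements cannot be allowed. It gives a set without (L) that is both first countable and weak* compact in the dual of an Asplund space. Consequently, Theorem 3.4 of [8] does not hold as stated. We do not characterize all sets with (L).

The proof of Theorem 3.5 attaches homology groups to the fixed point sets of finite-dimensional selections. Stabilizing over finite dimensions is an idea of Gęba and Granas [6]. The bisection in Lemma 3.4 is modelled on the theory of sets of infinite codimension [2, 5]. Adaptive measurements come from information-based complexity [13].

## 2 Preliminaries

For a net of sets $T_\alpha$, let $\operatorname{Li}T_\alpha$ be the set of points each neighborhood of which eventually meets $T_\alpha$. It is closed, and it is convex if all $T_\alpha$ are. A mapping $T$ is lower semicontinuous (l.s.c.) if and only if $T(x)\subseteq\operatorname{Li}T(x_\alpha)$ whenever $x_\alpha\to x$. In checking this, one may pass to subnets.

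Lower semicontinuity is preserved by closures, convex hulls, products, and intersections with mappings having open graph. If $T$ is l.s.c. on a closed set and has values in $D$, it stays l.s.c. when extended by the value $D$ outside that set. In particular, *a compact convex set containing a compact convex set without* (L) *also fails* (L).

**Definition 2.1.** An *adaptive measurement* on $D$ is a family of continuous functions $a_c:D\to[0,1]$, indexed by all finite sequences $c$ in $[0,1]$, including the empty one. Its *outcome* at $x$ is the sequence $N(x)=(c_1,c_2,\dots)$ defined by
$$c_n=a_{(c_1,\dots,c_{n-1})}(x).$$
We call $D$ *adaptively determined* if $N$ is injective for some adaptive measurement.

No regularity of $c\mapsto a_c$ is required. Let $\mathcal M_d$ be the compact convex set of all coordinatewise nondecreasing functions $[0,1]^d\to[0,1]$, with the topology of pointwise convergence. The Helly space $\mathcal M_1$ is separable and not metrizable.

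**Proposition 2.2.** *Metrizable compact convex sets and $\mathcal M_1$ are adaptively determined. So are closed convex subsets and countable products of adaptively determined sets.*

*Proof.* On a metrizable set use a fixed separating sequence. For subsets restrict the measurements, and for products interleave them.

For $x\in\mathcal M_1$ and rational $r\in[0,2]$ put
$$\tau_r(x)=\sup\{t\in[0,1]:t+x(t)<r\},\qquad\sup\emptyset=0.$$
The function $t+x(t)$ is strictly increasing. Hence it is less than $r$ for $t<\tau_r(x)$ and greater than $r$ for $t>\tau_r(x)$. For fixed $t$ these inequalities persist near $x$, so $\tau_r$ is continuous.

For each $r$ in turn, measure $\tau_r$ and then measure the value of the function at the point just obtained. Suppose that $N(x)=N(x')$ and $x(t)<x'(t)$. Take a rational $r$ with $t+x(t)<r<t+x'(t)$. Then $\tau_r(x')\le t\le\tau_r(x)$, so both numbers equal $t$. The next measurement gives $x(t)=x'(t)$, a contradiction. □

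**Theorem 2.3** (Michael [10]). *An l.s.c. mapping from a compact Hausdorff space to $\mathbb R^m$ with nonempty closed convex values has a continuous selection.*

We write $H_*$ for singular homology with coefficients in $\mathbb Z_2$. We use the cross product, the relative Mayer–Vietoris sequences for open sets, and the fact that chains have compact support; see [7].

**Lemma 2.4.** *Let $f:S'\to S$ be a continuous affine map with dense image between convex subsets of normed spaces. For all relatively open $V\subseteq U\subseteq S$, it induces an isomorphism $H_*(f^{-1}U,f^{-1}V)\to H_*(U,V)$.*

*Proof.* By the five lemma we may assume $V=\emptyset$. If $U$ is nonempty and convex, so is $f^{-1}U$, and the assertion is clear. Induction with the Mayer–Vietoris sequence extends it to finite unions of open convex sets. Compactness of supports extends it to all open sets. □

## 3 Existence of fixed points for lower semicontinuous mappings

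In this section $T:D\to2^D$ is l.s.c. with nonempty closed convex values. Finite-dimensional spaces carry the maximum norm.

Let $\Gamma$ be the set of all continuous functions $D\to[0,1]$. For finite $A\subseteq\Gamma$, let $A^\circ$ be the set of its affine members, and put $\pi_Ax=(a(x))_{a\in A}$. Define
$$S_A=\{s\in C(D,\mathbb R^{A^\circ}):s(x)\in\pi_{A^\circ}T(x)\text{ for all }x\in D\},$$
with the uniform metric. This set is convex, and it is nonempty by Theorem 2.3. The set $S_\emptyset$ is a point.

**Lemma 3.1.** *For finite $A\subseteq B$, the coordinate projection $S_B\to S_A$ has dense image.*

*Proof.* Given $s\in S_A$ and $\varepsilon>0$, apply Theorem 2.3 to
$$x\mapsto\operatorname{cl}\{v\in\pi_{B^\circ}T(x):\|v|_{A^\circ}-s(x)\|<\varepsilon\}.\qquad\square$$

For closed $Z\subseteq D$ put
$$\Sigma_A(Z)=\{(s,\pi_Ax):s\in S_A,\ x\in Z,\ s(x)=\pi_{A^\circ}x\}.$$
Since $Z$ is compact, this set is closed in $S_A\times\mathbb R^A$.

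Let $E\subseteq\Gamma$ be finite and let $O\subseteq S_E$ be open. For finite $A\supseteq E$, write $O_A$ for the preimage of $O$ in $S_A$, and set
$$h^A_q(Z,O)=H_{q+|A|}\big(O_A\times\mathbb R^A,\ (O_A\times\mathbb R^A)\setminus\Sigma_A(Z)\big),\qquad q\in\mathbb Z.$$
For $A\subseteq B$ we define a map $h_q^A(Z,O)\to h_q^B(Z,O)$ in three steps.

1. Lift the class along $O_B\times\mathbb R^A\to O_A\times\mathbb R^A$. The lift exists and is unique by Lemmas 2.4 and 3.1.
2. Take its cross product with the generator of $H_{|B\setminus A|}(\mathbb R^{B\setminus A},\mathbb R^{B\setminus A}\setminus[0,1]^{B\setminus A})$.
3. Apply the inclusion of pairs. This is possible because every point of $\Sigma_B(Z)$ projects into $\Sigma_A(Z)$ and has its new coordinates in $[0,1]$.

The cross product is natural and associative, and there are no signs over $\mathbb Z_2$. Hence these maps form a direct system. They commute with the maps induced by shrinking $Z$ or enlarging $O$. They also commute with Mayer–Vietoris boundary maps, because the cross product with a fixed relative cycle is a natural chain map. Define
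$$h_q(Z,O)=\varinjlim_A h_q^A(Z,O).$$
Direct limits preserve exactness, and $h_q(Z,O)=h_q(Z,O_A)$.

We call $(Z,O)$ *essential* if $h_q(Z,O)\ne0$ for some $q$. In that case some $\Sigma_A(Z)$ meets $O_A\times\mathbb R^A$, and so
$$\text{there are }s\in O\text{ and }x\in Z\text{ with }s(x)=\pi_{E^\circ}x.\tag{3.1}$$

**Lemma 3.2.** *The pair $(D,S_\emptyset)$ is essential.*

*Proof.* The image in $h_0^A(D,S_\emptyset)$ of the generator of $h^\emptyset_0(D,S_\emptyset)=\mathbb Z_2$ is represented by the cube $\{s_0\}\times[-1,2]^A$, where $s_0\in S_A$. Suppose that it is zero for some $A$; we may assume $A^\circ\ne\emptyset$. Then the cube represents zero in $H_{|A|}(S_A\times\mathbb R^A,\Lambda)$ for some compact set $\Lambda$ that contains its boundary and misses $\Sigma_A(D)$.

Let $r$ be a retraction of $\mathbb R^{A^\circ}$ onto the compact convex set $R=\pi_{A^\circ}D$. A partition of unity gives continuous maps $\rho_n:R\to D$ with $\|\pi_{A^\circ}\rho_n(v)-v\|\le1/n$. Put
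$$x_n(u)=\rho_n\big(r(u|_{A^\circ})\big),\qquad f_n(s,u)=\big(s(x_n(u)),\ \pi_{A\setminus A^\circ}x_n(u)\big)\in[0,1]^A.$$
If $f_n(s,u)=u$, then $u|_{A^\circ}\in R$, so $x=x_n(u)$ satisfies
$$s(x)=u|_{A^\circ},\qquad\|\pi_Ax-u\|\le1/n.$$
If this happened at a point of $\Lambda$ for every $n$, compactness of $\Lambda\times D$ would give a point of $\Lambda\cap\Sigma_A(D)$. Hence, for some $n$, the formula $(s,u)\mapsto u-f_n(s,u)$ defines a map of pairs
$$(S_A\times\mathbb R^A,\Lambda)\to(\mathbb R^A,\mathbb R^A\setminus\{0\}).$$
The homotopy $u-\lambda f_n(s_0,u)$, $0\le\lambda\le1$, has no zero on the boundary of the cube. So the cube is sent to the nonzero class, a contradiction. □

**Lemma 3.3.** *If $(Z,O)$ is essential and $\varepsilon>0$, then $(Z,O')$ is essential for some open convex $O'\subseteq O$ of diameter at most $\varepsilon$.*

*Proof.* Suppose that $h_*(Z,O')=0$ for all such $O'$. These sets cover $O$ and form a family closed under finite intersections. The exact sequence
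$$h_q(Z,O')\oplus h_q(Z,O'')\to h_q(Z,O'\cup O'')\to h_{q-1}(Z,O'\cap O'')$$
holds for all open $O',O''$. By induction it shows that the groups vanish on finite unions of members of the family. Every class in $h_q(Z,O)$ is represented by a chain with compact support, so it comes from such a union. Thus $h_*(Z,O)=0$, a contradiction. □

The next lemma lets us prescribe the exact outcome of a measurement.

**Lemma 3.4.** *If $(Z,O)$ is essential and $a\in\Gamma$, then $(Z\cap a^{-1}(c),O)$ is essential for some $c\in[0,1]$.*

*Proof.* For closed $I\subseteq[0,1]$ write $Z_I=Z\cap a^{-1}(I)$. Suppose that $h_*(Z_{\{c\}},O)=0$ for all $c$. We may use only sets $A$ containing $a$, and for these
$$\Sigma_A(Z_I)=\{(s,u)\in\Sigma_A(Z):u_a\in I\}.\tag{3.2}$$
Let a closed interval $I$ have midpoint $m$ and closed halves $I',I''$. By (3.2), the Mayer–Vietoris sequence of the complements gives an exact sequence
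$$h_{q+1}(Z_{\{m\}},O)\to h_q(Z_I,O)\to h_q(Z_{I'},O)\oplus h_q(Z_{I''},O).$$
The first group is zero, so a nonzero class stays nonzero on one of the halves.

Start with $0\ne\theta\in h_q(Z,O)$. We obtain nested closed intervals $I_n$, shrinking to a point $c$, such that $\theta$ has nonzero image in every $h_q(Z_{I_n},O)$. Its image in $h_q(Z_{\{c\}},O)$ is zero, so a representative of $\theta$ vanishes in $h_q^A(Z_{\{c\}},O)$ for some $A\ni a$.

By (3.2), the complement of $\Sigma_A(Z_{\{c\}})$ is the increasing union of the open complements of the sets $\Sigma_A(Z_{I_n})$. By compactness of supports, the representative already vanishes in some $h_q^A(Z_{I_n},O)$. This is a contradiction. □

**Theorem 3.5.** *Let $T:D\to2^D$ be l.s.c. with nonempty closed convex values. For every adaptive measurement on $D$ there are $\bar x\in D$ and $\bar y\in T(\bar x)$ with $N(\bar x)=N(\bar y)$. In particular, every adaptively determined $D$ has property* (L).

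*Proof.* The affine members of $\Gamma$ separate the points of $D$. By the Stone–Weierstrass theorem, each $a\in\Gamma$ therefore admits affine functions $\gamma_{a,1},\gamma_{a,2},\ldots\in\Gamma$ such that
$$\gamma_{a,k}(x)=\gamma_{a,k}(y)\text{ for all }k\quad\Longrightarrow\quad a(x)=a(y).\tag{3.3}$$

We construct essential pairs $(Z_n,O_n)$ with $O_n\subseteq S_{E_n}$. By Lemma 3.2 we can begin with $Z_0=D$, $E_0=\emptyset$ and $O_0=S_\emptyset$. At step $n$ put $a_n=a_{(c_1,\dots,c_{n-1})}$. Lemma 3.4 gives $c_n$ such that $(Z_n,O_{n-1})$ is essential, where
$$Z_n=Z_{n-1}\cap a_n^{-1}(c_n).$$
Put $E_n=\{\gamma_{a_i,k}:i,k\le n\}$. Lemma 3.3 gives an open set $O_n\subseteq(O_{n-1})_{E_n}$, of diameter at most $1/n$, such that $(Z_n,O_n)$ is essential.

By (3.1), choose $s_n\in O_n$ and $x_n\in Z_n$ with $s_n(x_n)=\pi_{E_n}x_n$. Let $\bar x$ be a cluster point of $(x_n)$. It lies in every $Z_n$, so $N(\bar x)=(c_1,c_2,\dots)$.

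For $m\ge n$, the projection of $s_m$ to $S_{E_n}$ lies in $O_n$. Hence $\|s_n(x_m)-\pi_{E_n}x_m\|\le1/n$. By continuity,
$$\|s_n(\bar x)-\pi_{E_n}\bar x\|\le1/n.$$
Choose $y_n\in T(\bar x)$ with $\pi_{E_n}y_n=s_n(\bar x)$, and let $\bar y\in T(\bar x)$ be a cluster point of $(y_n)$. Every member of $\bigcup_nE_n$ takes the same value at $\bar x$ and $\bar y$. By (3.3), $a_n(\bar y)=c_n$ for all $n$. Thus $N(\bar y)=N(\bar x)$. □

Together with Proposition 2.2 this gives the following.

**Corollary 3.6.** *Let $D$ be a nonempty closed convex subset of a countable product, each factor of which is the Helly space or a metrizable compact convex set. Then $D$ has property* (L).

**Remark 3.7.** *There is an l.s.c. self-mapping of $\mathcal M_1$ with nonempty closed convex values and no continuous selection.*

*Proof.* Let $Z$ be the closed set of those $x\in\mathcal M_1$ that have values in $\{0,\frac12,1\}$ and take the value $\frac12$ at most once. For $B\subseteq[0,1]$ define $g_B:Z\to\mathcal M_1$ by replacing a value $x(t)=\frac12$ with $1_B(t)$. Each $g_B$ is continuous, since $g_B(x)(t)$ depends only on $x(t)$. There are $2^{\mathfrak c}$ such maps.

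The space $\mathcal M_1$ is separable and has cardinality $\mathfrak c$, so it has only $\mathfrak c$ continuous self-maps. Hence some $g_B$ has no continuous extension. Take the value $\{g_B(x)\}$ on $Z$ and the value $\mathcal M_1$ elsewhere. □

## 4 Generalized quasivariational inequality problems and Pareto problems

**Proposition 4.1.** *Let $D$ have property* (L)*, and suppose that*

(i) *$W=\{x\in D:x\in P_1(x)\}$ is closed;*

(ii) *$P_2$ is l.s.c. with nonempty values, and $\overline{\operatorname{co}}\,P_2(x)\subseteq P_1(x)$ for all $x$.*

*Let $G:D\to2^D$ have open graph in $D\times D$ and satisfy $x\notin\operatorname{co}G(x)$ for all $x$. Then $G(\bar x)\cap P_2(\bar x)=\emptyset$ for some $\bar x\in W$.*

*Proof.* Suppose not. By compactness, $W$ is covered by open sets $U_1,\dots,U_n$ for which there are relatively open convex sets $V_i\subseteq D$ with
$$\operatorname{cl}V_i\subseteq G(x),\qquad V_i\cap P_2(x)\ne\emptyset\qquad(x\in U_i).$$
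Put $U_0=D\setminus W$ and $V_0=D$. Take a partition of unity $(\varphi_i)$ subordinate to $(U_i)_{i=0}^n$, and define
$$T(x)=\sum_{i:\,\varphi_i(x)>0}\varphi_i(x)\,\overline{\operatorname{co}}\big(P_2(x)\cap V_i\big).$$
The mapping $\overline{\operatorname{co}}(P_2\cap V_i)$ is l.s.c. on $U_i$, and $D$ is bounded. Hence $T$ is l.s.c. Its values are nonempty, compact and convex, so it has a fixed point $x$.

Then $x\in\overline{\operatorname{co}}\,P_2(x)\subseteq P_1(x)$, so $x\in W$ and $\varphi_0(x)=0$. Therefore $x\in\operatorname{co}G(x)$, a contradiction. □

For $(A_\xi)$ let $f(y,t,x)$ be the maximum of $\xi$ on $F(y,t,x)$. For $(B_\xi)$ let it be the minimum.

**Theorem 4.2.** *Let $D$ be adaptively determined or, more generally, have property* (L)*. Assume* (i), (ii) *and*

(iii) *the set $\{(t,x):f(y,x,x)\le f(y,t,x)\text{ for all }y\in Q(t,x)\}$ is closed in $D\times D$;*

(iv) *whenever $x\in\operatorname{co}\{t_1,\dots,t_n\}\subseteq D$, some $(t_j,x)$ belongs to this set.*

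*Then $(A_\xi)$, respectively $(B_\xi)$, has a solution.*

*Proof.* Let $G(x)$ consist of those $t$ for which $(t,x)$ lies outside the set in (iii), and apply Proposition 4.1. □

Compared with [8, Theorem 3.4], condition (ii) uses the closed convex hull and (iii) asks for joint closedness. We do not assume that $W$ is nonempty.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2 for $(A_\xi)$, there is $\bar x\in P_1(\bar x)$ such that*
$$F(y,t,\bar x)\not\subseteq F(y,\bar x,\bar x)-(C\setminus\{0\})\quad\text{for all }t\in P_2(\bar x),\ y\in Q(t,\bar x).$$
*Under those for $(B_\xi)$, the same holds with $F(y,\bar x,\bar x)\not\subseteq F(y,t,\bar x)+(C\setminus\{0\})$.*

*Proof.* As in [8, Section 5], the corresponding inclusion would give $f(y,t,\bar x)<f(y,\bar x,\bar x)$. □

**Remark 4.4.** *Property* (L) *is necessary for Theorem 4.2 to hold on $D$ for all data. The same is true of* [8, Theorem 3.4].

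*Proof.* Let $T$ witness the failure of (L). Fix $x_0\in D$ and $t_0\in T(x_0)$, and choose a continuous linear functional $\ell$ with $\ell(t_0)<\ell(x_0)$. Take $P_2=T$, and take $P_1=T$ except that $P_1(x_0)=D$. Let $K$ be a point, $Y=\mathbb R$, $C=\mathbb R_+$ and $F(y,t,x)=\{\ell(t)\}$. Then $W=\{x_0\}$ and all the remaining hypotheses of both theorems hold, but $x_0$ is not a solution. □

The proof of Theorem 3.4 in [8] uses closedness of $P_1$, which is not among its hypotheses.

## 5 A lower semicontinuous mapping without fixed points

**Theorem 5.1.** *There are a compact convex set $D$ and an l.s.c. mapping $T:D\to2^D$, with nonempty compact convex metrizable values and no fixed point, such that:*

(a) *$D$ is affinely homeomorphic to a weak\* compact subset of the dual of an Asplund space;*

(b) *each point of $D$ is determined by a fixed sequence of continuous affine measurements, followed by a second sequence chosen from the outcome of the first. In particular, $D$ is first countable.*

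*Proof.* **Step 1. The space.** Let $\mathbb I=[0,1]^{\mathbb N}$, and give $\Omega=\mathbb I^3$ a compatible metric. Listing finite open covers of smaller and smaller mesh, we obtain nonempty open sets $B_j\subseteq\Omega$ with $\operatorname{diam}B_j\to0$ such that
$$L_p=\{j\in\mathbb N:p\in B_j\}$$
is infinite for every $p\in\Omega$. If $p\ne q$, then $L_p\cap L_q$ is finite.

Let $\Psi=\mathbb N\sqcup\Omega$ and $U_p=L_p\cup\{p\}$. Declare the points of $\mathbb N$ isolated. As basic neighborhoods of $p$ take $U_p$ with finitely many integers removed. Then $\Psi$ is Hausdorff, locally compact and scattered, and each $U_p$ is compact and open. The space $C_0(\Psi)$ is of the kind introduced by Johnson and Lindenstrauss [9]. Since $\Psi$ is scattered, it is an Asplund space [11], with dual $\ell_1(\Psi)$.

Give
$$M=\{\mu\in\ell_1(\Psi):\mu\ge0,\ \|\mu\|\le1\}$$
the weak* topology. Convergence in $M$ means convergence of all the numbers $\mu(j)$ and $\mu(U_p)$. The unit vectors satisfy $e_j\to e_p$ as $j\to\infty$ in $L_p$. Moreover,
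$$p_\alpha\to p\text{ in }\Omega,\quad p_\alpha\ne p\quad\Longrightarrow\quad e_{p_\alpha}\to0.\tag{5.1}$$

Put $D_0=\mathbb I\times M\times M$. For $x=(t,\mu,\nu)\in D_0$ let
$$p(x)=(t,\mu|_{\mathbb N},\nu|_{\mathbb N})\in\Omega.$$
This map is continuous.

**Step 2. Forcing mass onto $p(x)$.** Put $\sigma_j(x)=\mu(1)+\dots+\mu(j)$ and
$$J(x)=\{j\in L_{p(x)}:\sigma_j(x)<\tfrac14\}.$$
For each $j$, the set $\{x:j\in J(x)\}$ is open. Call $x$ *long* if $\sigma_j(x)<\frac14$ for all $j$, and *short* otherwise. This depends only on $p(x)$. Define
$$\Phi(x)=\begin{cases}\overline{\operatorname{co}}\{e_j:j\in J(x)\}=\{\mu'\in M:\mu'(U_{p(x)})=1\},&x\text{ long},\\[2pt] \operatorname{co}\big(\{0\}\cup\{e_j:j\in J(x)\}\big),&x\text{ short}.\end{cases}$$
For short $x$ the set $J(x)$ is finite, so all values are nonempty, compact and convex.

Let $x_\alpha\to x$. Then $\operatorname{Li}\Phi(x_\alpha)$ contains $e_j$ for all $j\in J(x)$. If $x$ is short, it also contains $0$. Indeed, $0\in\Phi(x_\alpha)$ for short $x_\alpha$. For long $x_\alpha$ we have $p(x_\alpha)\ne p(x)$ and $e_{p(x_\alpha)}\in\Phi(x_\alpha)$, so (5.1) applies. Thus $\Phi$ is l.s.c.

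Call $x$ *active* if $\mu(p(x))\ge\frac34$. We claim that
$$\mu\in\Phi(x)\quad\Longrightarrow\quad x\text{ is active}.\tag{5.2}$$
If $x$ were short, the least $n$ with $\sigma_n(x)\ge\frac14$ would satisfy $\mu(n)>0$ and $n\notin J(x)$, contrary to $\mu\in\Phi(x)$. So $x$ is long, and $\mu(p(x))=1-\mu(\mathbb N)\ge\frac34$.

**Step 3. Excluding the active points.** For $t,t'\in\mathbb I$ put
$$g_n(t,t')=\begin{cases}t'_n,&t_n\ge\frac12,\\ 1-t'_n,&t_n<\frac12.\end{cases}$$
Thus $g_n(t,t)\ge\frac12$. The intervals
$$I_n=\Big[\tfrac14-\tfrac1{4n},\ \tfrac14-\tfrac1{4(n+1)}\Big],\qquad n\ge1,$$
form a locally finite closed cover of $[0,\frac14)$.

For $x=(t,\mu,\nu)$ write $p=p(x)$ and $w=\nu(p)$. Let $\Theta(x)$ consist of all $(t',\nu')\in\mathbb I\times M$ with $\nu'\le\mu$ that, *if $x$ is active*, also satisfy
$$\nu'(p)=0\ \text{ if }w\ge\tfrac14,\qquad\nu'(p)\ge\tfrac12g_n(t,t')\ \text{ for each }n\text{ with }w\in I_n.\tag{5.3}$$
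The order interval $[0,\mu]$ is norm compact, so $\nu'\mapsto\nu'(p)$ is weak* continuous on it. Hence $\Theta(x)$ is compact and convex. It is nonempty, because for any $t'$ one of the choices $\nu'(p)=0$ and $\nu'(p)=\frac12$ satisfies (5.3).

Substituting $(t',\nu')=(t,\nu)$ in (5.3) gives $w=0$ when $w\ge\frac14$, and $w\ge\frac14$ when $w<\frac14$. Therefore
$$x\text{ active}\quad\Longrightarrow\quad(t,\nu)\notin\Theta(x).\tag{5.4}$$

We prove that $\Theta$ is l.s.c. Let $x_\alpha=(t_\alpha,\mu_\alpha,\nu_\alpha)\to x$, with corresponding $p_\alpha$ and $w_\alpha$. The measures $\phi\mu$, with $\phi\in C_0(\Psi)$ and $0\le\phi\le1$, are dense in $[0,\mu]$, since $\phi$ can be prescribed on any finite set. Also $\phi\mu_\alpha\to\phi\mu$. After passing to a subnet there are three cases.

*Case 1: no $x_\alpha$ is active.* Then $(t',\phi\mu_\alpha)\in\Theta(x_\alpha)$ for all $t'$ and $\phi$. Hence
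$$\operatorname{Li}\Theta(x_\alpha)\supseteq\mathbb I\times[0,\mu]\supseteq\Theta(x).$$

*Case 2: every $x_\alpha$ is active and $p_\alpha\ne p$.* Change the coordinate $p_\alpha$ of $\phi\mu_\alpha$ to $0$ or $\frac12$, as (5.3) requires. The result still lies in $[0,\mu_\alpha]$. By (5.1) its limit is unchanged, and we conclude as in Case 1.

*Case 3: every $x_\alpha$ is active and $p_\alpha=p$.* Now $t_\alpha=t$, $\mu_\alpha|_{\mathbb N}=\mu|_{\mathbb N}$ and $\nu_\alpha|_{\mathbb N}=\nu|_{\mathbb N}$. For every $q\in\Omega$ it follows that
$$\mu_\alpha(q)=\mu_\alpha(U_q)-\mu(L_q)\to\mu(q).$$
Likewise $w_\alpha\to w$. In particular, $x$ is active.

Given $(t',\nu')\in\Theta(x)$, put $\nu'_\alpha=\min(\nu',\mu_\alpha)$. Then $\nu'_\alpha\to\nu'$ in norm. Since $\mu_\alpha(p)\ge\frac34$, the pair $(t',\nu'_\alpha)$ still satisfies the conditions (5.3) imposed at $x$. Pass to a further subnet on which either always $w_\alpha\ge\frac14$ or always $w_\alpha<\frac14$.

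If $w_\alpha\ge\frac14$, or if $w<\frac14$, the conditions imposed at $x_\alpha$ are eventually among those imposed at $x$. Then $(t',\nu'_\alpha)\in\Theta(x_\alpha)$.

Otherwise $w_\alpha<\frac14=w$, and the one or two indices $n$ with $w_\alpha\in I_n$ tend to infinity. Change just these coordinates of $t'$ so that the resulting point $t'_\alpha$ has $g_n(t,t'_\alpha)=0$ for these $n$. Then $t'_\alpha\to t'$ and $(t'_\alpha,\nu'_\alpha)\in\Theta(x_\alpha)$.

So $\Theta$ is l.s.c., and hence so is
$$T_0(x)=\{(t',\mu',\nu'):\mu'\in\Phi(x),\ (t',\nu')\in\Theta(x)\}.$$
The values of $T_0$ are nonempty, compact and convex. They are metrizable, because $U_{p(x)}$ is a countable compact space and $[0,\mu]$ is norm compact. By (5.2) and (5.4), $T_0$ has no fixed point.

**Step 4. Making the domain first countable.** Choose $b_j\in B_j$. Define a continuous map $\beta:\Psi\to\Omega$ by $\beta(j)=b_j$ and $\beta(p)=p$. Let $\mathcal P(\Omega)$ be the metrizable compact convex set of Borel probability measures on $\Omega$, and put
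$$\widehat M=\{(\mu,\rho)\in M\times\mathcal P(\Omega):\beta_*\mu\le\rho\},\qquad D=\mathbb I\times\widehat M\times\widehat M.$$
The set $\widehat M$ is convex. It is closed, because $\mu\mapsto\int\phi\circ\beta\,d\mu$ is lower semicontinuous on $M$ for every nonnegative $\phi\in C(\Omega)$.

For $\mu'\in M$ carried by $U_p$, define the probability measure
$$R(p,\mu')=\delta_p+\sum_{j\in\mathbb N}\mu'(j)(\delta_{b_j}-\delta_p).$$
It dominates $\beta_*\mu'$ and is affine in $\mu'$. It is jointly continuous on such pairs $(p,\mu')$: when tested against $\phi\in C(\Omega)$, the terms with $j>n$ contribute at most $\sup_{j>n}\operatorname{osc}_{B_j}\phi$, which tends to zero.

For $z=(t,(\mu,\rho),(\nu,\eta))\in D$ put $x=(t,\mu,\nu)$ and
$$T(z)=\big\{\big(t',\,(\mu',R(p(x),\mu')),\,(\nu',\rho)\big):(t',\mu',\nu')\in T_0(x)\big\}.$$
Since $\beta_*\nu'\le\beta_*\mu\le\rho$, we have $T(z)\subseteq D$. The properties of $R$ and $T_0$ show that $T$ is l.s.c. with nonempty compact convex metrizable values. A fixed point of $T$ would give one of $T_0$.

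The metrizable factor $\mathbb I\times\mathcal P(\Omega)^2$ embeds affinely in $\ell_1=c_0^*$. Thus $D$ embeds affinely in the dual of the Asplund space $c_0\oplus C_0(\Psi)\oplus C_0(\Psi)$, which proves (a).

A fixed sequence of affine measurements determines $t,\rho,\eta,\mu|_{\mathbb N}$ and $\nu|_{\mathbb N}$. For $p\in\Omega$, the numbers $\mu(p)$ and $\nu(p)$ vanish unless $p$ is one of the countably many atoms of $\rho+\eta$. Measuring $\mu(U_p)$ and $\nu(U_p)$ at these atoms determines $z$. Hence each point of the compact space $D$ is a $G_\delta$ set, so $D$ is first countable. This proves (b). □

**Corollary 5.2.** *There is an Asplund space whose dual unit ball, with the weak\* topology, fails* (L).

*Proof.* A multiple of the set in Theorem 5.1(a) lies in the ball. □

**Corollary 5.3.** *For $d\ge1$, the set $\mathcal M_d$ has property* (L) *if and only if $d=1$.*

*Proof.* The case $d=1$ is contained in Corollary 3.6. Let $d\ge2$. Consider the functions that equal $0$ where $u_1+\dots+u_d<1$, equal $1$ where $u_1+\dots+u_d>1$, and take arbitrary values in $[0,1]$ on the remaining antichain. They form an affine copy of $[0,1]^{\mathfrak c}$ in $\mathcal M_d$. The coordinates $t_n,\mu(j),\nu(j),\mu(U_p),\nu(U_p)$ embed $D_0$ affinely in this cube, and $D_0$ fails (L) by Step 3. □
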